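# The Price of Commitment in Receding Horizon Temporal Logic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a finite deterministic system that must satisfy a linear temporal logic formula while collecting bounded, arbitrarily varying rewards. We ask what share of the long-run reward of every satisfying trajectory a deterministic controller with finite preview can guarantee. The optimal share is shown to equal a fractional covering number of the product automaton. With exact preview over $N$ steps, a receding horizon controller attains it up to a factor $1-O(1/N)$. The share can be approximated to any precision. For formulas with a two-state Büchi automaton it is computable, and is zero or a unit fraction. For one fixed safety formula with a three-state automaton, it is undecidable whether a given system admits a share of one tenth. Moreover, every rational threshold in $(0,1)$ is undecidable for some fixed formula, and every algebraic number in $(0,1)$ is the optimal share of some instance.

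## I. Introduction

This paper studies the control of a finite transition system that has a task, given in linear temporal logic (LTL), and collects rewards that change with time. Such systems arise as abstractions of robots in partitioned environments, with rewards standing for events that occur during the mission.

Ding, Lazar and Belta [1] gave a receding horizon controller for this setting. It operates on the product of the system with a Büchi automaton, and it enforces the task through terminal constraints on an energy function. No model of the rewards is assumed. Rewards are maximized over the current horizon only, and the case of rewards known in advance is left for future work.

This raises the question of what is lost by not knowing the rewards in advance. A formula can often be satisfied in several mutually exclusive ways. A planner who knows all the rewards can pick the most profitable one, whereas a controller with finite preview can be made to commit first. The resulting loss need not vanish as the horizon grows. The aim of this paper is to determine it, for deterministic controllers and bounded rewards that do not depend on the controller's actions.

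We prove that the optimal guaranteed share is a covering number of the product automaton, and we give a controller that approaches it using exact preview (Thm. IV.3). No determinization of the automaton is needed. The key difficulty lies in evaluating the covering number. It is computable for automata with two states (Thm. IV.5). With three states, comparing it with $1/10$ is undecidable, already for the task *"either stay on the road forever, or alternate pickups and drop-offs"* (Thm. IV.8). Thm. IV.9 treats other thresholds and irrational values.

The framework of [1] was extended to other objectives in [2] and to partially infeasible tasks in [3]. Long-run optimality was obtained in [4] for penalties with a known stochastic model. In that case the best component of the product can be selected off-line, and commitment costs nothing in expectation. Regret against a benchmark with bounded lookahead is minimized in [5]. Regret minimization for mean-payoff automata is undecidable [6], in a model without preview where the adversary's input drives the transitions. Here the adversary only places rewards, and the preview can be arbitrarily long.

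The closest mathematical work concerns regular languages. Our criterion for share one resembles the covering of components in [7]. Our covering number is a weighted relative of the covering radius of a sofic shift [8], which Meyerovitch and Young [9] proved rational and computable for primitive presentations. A related single-commodity flow problem is solvable in polynomial space [10]. Our reduction draws on two known ideas: two-commodity flows can express linear constraints [11], and word equality can be tested by a quadratic form, as for probabilistic automata [12].

## II. Problem Formulation and Approach

**Definition II.1 (Transition system).** A finite deterministic transition system is a tuple $\mathcal T=(Q,q_0,\Delta,\Pi,h)$. It has a finite set of states $Q$, an initial state $q_0$, transitions $\Delta\subseteq Q\times Q$, a finite set of observations $\Pi$, and an observation map $h:Q\to2^\Pi$. Every state has a successor. A trajectory is an infinite path $\mathbf q=q_0q_1\ldots$.

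The transition weights of [1] play no role here. We use the LTL operators $\mathsf X$ (next), $\mathsf G$ (always) and $\mathsf W$ (weak until). The set $\mathrm{Sat}$ of trajectories that satisfy the formula $\phi$ is assumed to be nonempty.

A reward process is any function $\mathcal R:Q\times\mathbb N\to[0,1]$. The reward collected before time $n$ is
$$J_n(\mathbf q)=\sum_{k<n}\mathcal R(q_k,k).$$

**Definition II.2 (Controller).** A controller assigns a trajectory $\mathbf q^{\mathcal R}$ to each $\mathcal R$.

- It is *correct* if $\mathbf q^{\mathcal R}\in\mathrm{Sat}$ for every $\mathcal R$.
- It has *finite preview* if, for every $\mathcal R$ and $k$, there is an $l$ such that changing $\mathcal R$ after time $l$ does not change $q^{\mathcal R}_{k+1}$. It has *horizon* $N$ if $l=k+N$ always works.
- It *secures the share* $\rho\in[0,1]$ if, for every $\mathcal R$ and every $\mathbf y\in\mathrm{Sat}$,
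$$J_n(\mathbf q^{\mathcal R})\ge\rho\,J_n(\mathbf y)-o(n).$$

**Problem II.3.** Find the supremum $\rho^\star(\mathcal T,\phi)$ of the shares secured by correct controllers with finite preview, and design a receding horizon controller that approaches it.

Our upper bound covers controllers that see only past and present rewards, as in [1]. Our lower bound uses exact preview. Some preview is needed in general: on the complete graph with two states and loops, the reward could otherwise always be placed where the controller is not.

The approach is to identify the possible commitments in the product automaton and to measure how well one can imitate another. This is done in Sec. III. Sec. IV shows that the measure solves Prob. II.3 and studies its computation.

## III. A Tool for Comparing Commitments

Let $\mathcal B$ be a nondeterministic Büchi automaton for $\phi$. As in [1], the product $\mathcal P=\mathcal T\times\mathcal B$ has states $S_{\mathcal P}=Q\times S_{\mathcal B}$. It has a transition $(q,s)\to(q',s')$ when $(q,q')\in\Delta$ and $\mathcal B$ can move from $s$ to $s'$ on $h(q)$. A state $(q,s)$ is initial if $q=q_0$ and $s$ is initial, and accepting if $s$ is accepting.

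The projection $\gamma(q,s)=q$ maps the accepting trajectories of $\mathcal P$ onto $\mathrm{Sat}$. Only this property is used up to Thm. IV.3, so any finite graph with such a projection can replace $\mathcal P$ there.

A strongly connected component with period $g$ splits into $g$ cyclic classes, which its paths visit in a fixed order. A commitment consists of a component together with a phase.

**Definition III.1 (Mode).** Consider a component of $\mathcal P$ that contains a cycle and an accepting state. A *mode* is a sequence $M=(M_k)_{k\ge0}$ of its cyclic classes, in cyclic order, such that for some $k$ a state of $M_k$ is reachable from an initial state in exactly $k$ steps. An *$M$-path* on a time interval $I$ is a path $(x_k)_{k\in I}$ with $x_k\in M_k$.

An $M$-path can be extended to any larger interval and translated by multiples of the period.

**Lemma III.2 (Properties of modes).**

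1. There are at most $|S_{\mathcal P}|$ modes, and distinct modes are disjoint at every time. Every accepting trajectory is, from some time on, an $M$-path for some mode $M$.
2. For each mode $M$ there is a positive multiple $d=O(|S_{\mathcal P}|^2)$ of its period such that any $p\in M_k$ and $p'\in M_l$ with $l-k\ge d$ are joined by an $M$-path.
3. For all large $k$, every state of $M_k$ is reachable from an initial state in exactly $k$ steps.

*Proof.* A component of period $g$ has at least $g$ states and at most $g$ modes, and an accepting trajectory eventually stays in one component. This gives 1). The paths of length $g$ define a primitive graph on the smallest cyclic class. By Wielandt's bound [13], a primitive graph on $s$ vertices has walks of every length at least $(s-1)^2+1$ between any two vertices. Since $s\le|S_{\mathcal P}|/g$, this gives 2), and 3) follows from 2). ∎

We say that $x$ *meets* $y$ at time $k$ if $\gamma(x_k)=\gamma(y_k)$.

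**Definition III.3 (Covering number).** For an $M'$-path $y$ on a finite interval $I$, let
$$c_M(y)=\max\ \min_{k\in I}\ \Pr[x\text{ meets }y\text{ at time }k],\tag{1}$$
where the maximum is over probability distributions on the $M$-paths $x$ on $I$. The covering number $\kappa(M,M')$ is the infimum of $c_M(y)$ over all such $I$ and $y$.

By the minimax theorem,
$$c_M(y)=\min_w\ \max_x\ \sum_{k\in I}w_k\,\mathbf 1[x\text{ meets }y\text{ at time }k],\tag{2}$$
where $w$ ranges over probability vectors on $I$. Extending $y$ cannot increase $c_M(y)$, and $\kappa(M,M)=1$. We put
$$\bar\rho=\max_M\min_{M'}\kappa(M,M').\tag{3}$$

## IV. Main Results: The Optimal Share

We first construct a controller whose share approaches $\bar\rho$ and show that no controller does better. We then turn to the computation of $\bar\rho$.

### A. Receding horizon controller

Fix a mode $M$ that attains the maximum in (3), its constant $d$, and an accepting state $f$ of its component. Fix a path from an initial state that reaches $f$ at a time $\tau_0$ with $f\in M_{\tau_0}$. Let $N=4dm$ for an integer $m\ge3$.

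The controller returns to $f$ at times when doing so is cheap, in the manner of the shifting technique [14]. For $i\ge1$, let $t_i=\tau_0+2di$, and let $\beta_i$ be the largest reward of an $M$-path on the open interval $(t_i-d,t_i+d)$. For $j\ge1$, let $\tau_j$ be the first $t_i$ that minimizes $\beta_i$ over $(j-1)m<i\le jm$. Then
$$t_{jm}+d-\tau_{j-1}\le N,\tag{4}$$
so $\tau_j$ is known at time $\tau_{j-1}$ and lies within the horizon.

At a time $k$ with $\tau_{j-1}\le k<\tau_j$, the controller solves
$$\max\ \sum_{i=1}^N\mathcal R(\gamma(p_{i|k}),k+i)\quad\text{subject to}\quad p_{\tau_j-k|k}=f\tag{5}$$
over the $M$-paths $p_kp_{1|k}\ldots p_{N|k}$ from the current state $p_k$. Since $f$ has energy zero in the sense of [1], this is a variant of the equality constraint used there.

**Lemma IV.1 (Feasibility and performance).** If the first transition of a solution of (5) is applied at each time, then (5) remains feasible and the resulting trajectory $\mathbf q$ satisfies $\phi$. For each $\mathbf y\in\mathrm{Sat}$ there is a constant $b$, independent of $\mathcal R$ and $n$, such that
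$$J_n(\mathbf q)\ge(1-8d/N)\,\bar\rho\,J_n(\mathbf y)-b.$$

*Proof.* At time $\tau_{j-1}$, feasibility follows from Lemma III.2. At the following times before $\tau_j$, the previous solution can be shifted and extended. Hence $f$ is visited at every $\tau_j$, and $\phi$ holds.

The constraint separates the optimization before $\tau_j$ from that after $\tau_j$. By the principle of optimality, the closed loop is a most rewarding $M$-path from $f$ to $f$ on each $[\tau_{j-1},\tau_j]$.

For large $n$, let $J_n^M$ be the largest reward of an $M$-path on $[\tau_0,n)$. Let $j$ be maximal with $t_{jm}+d<n$. The paths that attain $\beta_i$ for odd $i\le jm$ can be joined into one $M$-path, and so can those for even $i$. Therefore $\sum_{i\le jm}\beta_i\le2J_n^M$.

Take a path that attains $J_n^M$. Modify it on $[\tau_0,\tau_0+d)$ and on $(\tau_i-d,\tau_i+d)$, $1\le i\le j$, so that it visits $f$ at $\tau_0,\ldots,\tau_j$. This loses at most $d+\frac1m\sum_{i\le jm}\beta_i$. By (4), at most $N$ of its reward is collected after $\tau_j$. Thus
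$$J_n(\mathbf q)\ge(1-2/m)J_n^M-d-N.$$

Finally, $\mathbf y$ is the projection of an $M'$-path from some time $k_1\ge\tau_0$ on. By (1), some random $M$-path meets it with probability at least $\bar\rho$ at every time in $[k_1,n)$. Rewards are nonnegative, so taking expectations gives
$$J_n^M\ge\bar\rho\,J_n(\mathbf y)-k_1.\tag{6}$$
The last two inequalities prove the claim. ∎

### B. Control algorithm and its optimality

**Algorithm 1.**

1. Off-line, construct $\mathcal P$ and select $M$, $f$ and the initial path.
2. Follow the initial path until time $\tau_0$.
3. At each time $k\ge\tau_0$, determine the next return time $\tau_j$, solve (5), and apply the first transition on $\mathcal P$ and on $\mathcal T$.

Alg. 1 commits at once. A general controller might postpone its choice, and it need not use $\mathcal B$ at all. The next lemma, a Baire category argument, shows that it can be made to commit anyway. A *reward prefix* specifies $\mathcal R$ up to a finite time.

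**Lemma IV.2 (Commitment).** For every correct controller with finite preview there are a reward prefix, a mode $M$ and a time $k_0$ with the following property. For every $\mathcal R$ extending the prefix, $\mathbf q^{\mathcal R}$ is the projection of an $M$-path on every finite interval in $[k_0,\infty)$.

*Proof.* Suppose not, and enumerate the pairs $(M,k_0)$. Given a prefix and the next pair, some extension $\mathcal R$ violates the property on a finite interval. By finite preview, a longer prefix of $\mathcal R$ already determines the trajectory on that interval. Keep this longer prefix and pass to the next pair.

In the limit we obtain one reward process whose trajectory violates the property for every pair. That trajectory satisfies $\phi$, which contradicts Lemma III.2. ∎

**Theorem IV.3 (Optimal share).** For every $\mathcal T$ and $\phi$ with $\mathrm{Sat}\neq\emptyset$, and every Büchi automaton for $\phi$,
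$$\rho^\star(\mathcal T,\phi)=\max_M\min_{M'}\kappa(M,M').$$
Alg. 1 has horizon $N$ and secures $(1-8d/N)\rho^\star$. A correct controller with finite but growing preview secures $\rho^\star$.

*Proof.* Consider a correct controller with finite preview. Take the prefix, $M$ and $k_0$ from Lemma IV.2, and let $\varepsilon>0$. By (2) and (3), there are a mode $M'$, an $M'$-path $y$ on an interval $I$, and weights $w$ such that every $M$-path meets $y$ at times of total weight at most $\bar\rho+\varepsilon$.

Let $\ell$ be a large multiple of both periods. By Lemma III.2, there is an accepting trajectory that follows $y$ on $I+j\ell$ for all $j\ge j_0$ and visits an accepting state between these intervals. Choose $j_0$ so that the intervals lie beyond $k_0$ and beyond the prefix. Extend the prefix by
$$\mathcal R(\gamma(y_k),k+j\ell)=w_k\qquad(k\in I,\ j\ge j_0),$$
and by zero elsewhere.

The accepting trajectory collects $n/\ell+O(1)$ before time $n$. The controller collects at most $(\bar\rho+\varepsilon)n/\ell+O(1)$. Hence $\rho^\star\le\bar\rho$, and Lemma IV.1 gives equality and the bound for Alg. 1.

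For the last claim, take $\tau_j=\tau_0+2dj^2$ and follow a most rewarding $M$-path from $f$ to $f$ between consecutive return times. The modification in the proof of Lemma IV.1 gives $J_n(\mathbf q)\ge J_n^M-O(\sqrt n)$, and (6) applies. ∎

Thus $\rho^\star\ge\theta$ holds exactly when some correct controller with finite preview secures $\theta$.

### C. What can be computed

Let $\kappa_\ell(M,M')$ be the minimum of $c_M(y)$ over intervals of at most $\ell$ times. By periodicity, it is computed by finitely many linear programs.

**Theorem IV.4 (Approximation).** With $d$ the constant of $M$,
$$\frac{\ell}{\ell+d}\,\kappa_\ell(M,M')\le\kappa(M,M')\le\kappa_\ell(M,M').$$
Hence $\rho^\star$ can be computed to any precision. It is decidable whether $\rho^\star>0$ and whether $\rho^\star=1$.

*Proof.* The upper bound is immediate. For the lower bound, divide time into blocks of $\ell$ steps separated by gaps of $d$ steps, with a uniformly random offset. On each block, draw an optimal random $M$-path for the corresponding part of $y$, and join these paths across the gaps. Each time lies in a block with probability $\ell/(\ell+d)$.

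In particular, $\kappa>0$ if and only if $\kappa_1>0$. Also, $\kappa(M,M')=1$ if and only if every projected finite $M'$-path starting at time $0$ is a projected $M$-path. This is an inclusion of regular languages. ∎

**Theorem IV.5 (Two states).** If $\mathcal B$ has at most two states, then $\rho^\star$ is $0$ or $1/a$ for a positive integer $a$, and it can be computed exactly.

*Proof.* Let $M\ne M'$, and let $y$ be an $M'$-path on $I$. At most two product states project to $\gamma(y_k)$, and $y_k\notin M_k$. So at most one state $\hat y_k\in M_k$ does. If there is none for some $y$ and $k$, then $\kappa=\kappa_1=0$.

Otherwise, write $k\prec l$ when $k<l$ and an $M$-path joins $\hat y_k$ at time $k$ to $\hat y_l$ at time $l$. This is a partial order on $I$. One $M$-path can meet $y$ at all times of a set exactly when that set is a chain.

Let $a$ be the size of a largest antichain. Uniform weights on that antichain give $c_M(y)\le1/a$. By Dilworth's theorem [15], $I$ is a union of $a$ chains, and choosing one uniformly gives $c_M(y)\ge1/a$. By Lemma III.2, every antichain lies within $d$ consecutive times. Hence $\kappa=\kappa_d$, which is a computable unit fraction. ∎

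### D. Undecidability for a three-state specification

Consider the formula $\phi_0=\mathsf G\,\mathtt{road}\vee\phi_{\rm alt}$, where
$$\begin{aligned}\phi_{\rm alt}={}&\mathsf G\,\neg(\mathtt{pickup}\wedge\mathtt{dropoff})\\&\wedge\mathsf G\big(\mathtt{pickup}\to\mathsf X(\neg\mathtt{pickup}\ \mathsf W\ \mathtt{dropoff})\big)\\&\wedge\mathsf G\big(\mathtt{dropoff}\to\mathsf X(\neg\mathtt{dropoff}\ \mathsf W\ \mathtt{pickup})\big).\end{aligned}$$
It has an automaton with three states, all initial and accepting. State $\mathsf O$ loops on letters containing $\mathtt{road}$. States $\mathsf E$ (empty) and $\mathsf L$ (loaded) loop on letters with neither pickup nor drop-off. A pickup without a drop-off leads from $\mathsf E$ to $\mathsf L$, and a drop-off without a pickup leads back.

We will use the probabilities in (1) as the registers of a program. A register vector is $u\in[0,1]^8$. An *instruction* is one of the following relations between an old vector $u$ and a new vector $u'$:

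- $\mathrm{reset}$: $u'=(1,\ldots,1)$;
- $\mathrm{free}(i)$: $u'_j=u_j$ for all $j\ne i$;
- $\mathrm{check}(A,B)$, for nonempty $A,B\subseteq\{1,\ldots,8\}$: $u'=u$ and $\sum_{i\in A}u_i\le\sum_{i\in B}u_i$.

A *program* is a finite strongly connected digraph $H$ with at least two vertices and an instruction $\sigma(v)$ at each vertex. Exactly one vertex $v_*$ carries reset, and it has a loop. A walk $v_0\ldots v_n$ with $v_0=v_*$ is *executable* if there are register vectors $u^0=(1,\ldots,1),u^1,\ldots,u^n$ such that each pair $(u^{r-1},u^r)$ satisfies $\sigma(v_r)$. The program is *safe* if every finite walk from $v_*$ is executable.

**Lemma IV.6 (Programs).** Safety of programs is undecidable.

*Proof.* Two checks test an equality. A free instruction followed by an equality test assigns to one register a sum of other registers. With registers 7 and 8 as scratch space, we can therefore add one of the registers $1,\ldots,6$ to another, or double it, provided the result is at most 1. We can also halve $u_i$: free $u_7$, copy it to $u_8$, test $u_7+u_8=u_i$, and copy $u_7$ to $u_i$. Each of these routines has a unique outcome.

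We reduce from Post's correspondence problem [16]. Given finitely many pairs of binary words, it asks whether some nonempty sequence of pairs has equal first and second concatenations. Let $\ell$ bound the word lengths.

For a sequence of pairs, let $\xi$ and $\eta$ be the integers whose binary expansions are the two concatenations, each preceded by a 1. Registers $1,\ldots,6$ will hold
$$\varepsilon\,(\xi^2,\ \xi\eta,\ \eta^2,\ \xi,\ \eta,\ 1)$$
for some $\varepsilon>0$. After a reset this holds for the empty sequence.

Appending a pair multiplies each monomial by at most $4^{\ell+1}$. The new monomial is a power of two times the old one, plus a nonnegative integer combination of old monomials further right in the list. The routine $P_j$ for the $j$th pair first halves all six registers $2\ell+2$ times. It then updates them from left to right by doublings and additions. No value exceeds 1.

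A test routine copies $u_2$ to $u_7$ and checks $u_2+u_7+u_6\le u_1+u_3$. It succeeds exactly when $(\xi-\eta)^2\ge1$, that is, when the concatenations differ.

Write each routine as a path of vertices. Connect $v_*$ to itself and to the start of every $P_j$. Connect the end of every $P_j$ to the start of every $P_i$ and of the test, and connect the end of the test to $v_*$. This program is safe exactly when the instance has no solution. ∎

A *port* is a pair $(i,s)$ with $1\le i\le8$ and $s\in\{\mathsf E,\mathsf L\}$. A register vector defines the masses $\mu_u(i,\mathsf E)=u_i$ and $\mu_u(i,\mathsf L)=1-u_i$. Each instruction $\sigma$ has a *wiring* $W_\sigma$ from old ports to new ports:

- For reset, connect every port to every $\mathsf E$-port.
- For $\mathrm{free}(i)$, connect every port to itself, and connect $(i,\mathsf E)$ and $(i,\mathsf L)$ to each other.
- For $\mathrm{check}(A,B)$, connect every $\mathsf L$-port to itself, and connect $(i,\mathsf E)$ to $(j,\mathsf E)$ whenever $i\notin A$ or $j\in B$.

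In each wiring, every port has a successor.

**Lemma IV.7 (Wirings).** A pair $(u,u')$ satisfies $\sigma$ if and only if some nonnegative flow along $W_\sigma$ carries $\mu_u$ to $\mu_{u'}$.

*Proof.* This is immediate for reset and free. For a check, the $\mathsf L$-ports force $u'=u$. The mass of the $\mathsf E$-ports in $A$ must fit into the $\mathsf E$-ports in $B$, which is the stated inequality. If it fits, the other $\mathsf E$-ports can supply the remaining demand. ∎

**Theorem IV.8 (Three states).** Given $\mathcal T$, it is undecidable whether $\rho^\star(\mathcal T,\phi_0)\ge1/10$.

*Proof.* From a program $H$ we construct a system with $\rho^\star\ge1/10$ if and only if $H$ is safe.

*1) The system.* Time is divided into rounds of 26 steps. The road states are $(v,t)$, for $v\in H$ and $0\le t\le25$, and $q_0=(v_*,0)$. There are transitions $(v,t)\to(v,t+1)$ for $t<25$, and $(v,25)\to(v',0)$ for each edge $vv'$ of $H$. All road states carry $\mathtt{road}$. The state $(v,3i-1)$, $1\le i\le8$, is *crossing $i$* of $v$. Every road state that is not a crossing also carries $\mathtt{pickup}$.

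A *lane* joins two road states through its own off-road states. A lane from position $t$ to position $t'$ has $t'-t$ transitions if it ends in the same round, and $26+t'-t$ if it ends in the next. We add two kinds.

- *Service lanes* contain one drop-off and no pickup. Within a round they join $(v,t)$ to $(v,t+3)$, for $t\le22$ and $t\not\equiv2\pmod3$. Between rounds they join $(v,24)$ to $(v',0)$ and $(v,25)$ to $(v',1)$, for each edge $vv'$. One extra service lane joins $(v_*,24)$ to $(v_*,1)$.
- *Data lanes* end in the next round. For each edge $vv'$ and each connection $(i,s)\to(j,s')$ of $W_{\sigma(v')}$, one joins crossing $i$ of $v$ to crossing $j$ of $v'$. It contains one or two alternating pickups and drop-offs, so that it can be traversed only from $s$ and it ends in $s'$. There is room for these, since the lane has at least five transitions.

*2) The modes.* The road states paired with $\mathsf O$ form one mode $M'$.

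The initial state $(q_0,\mathsf L)$ has no successor. Let $C$ consist of the product states that are reachable from $(q_0,\mathsf E)$ and have an infinite continuation. Each leads to a road state in $C$, and from there back to $(q_0,\mathsf E)$, as follows.

- From a position $t\equiv0\pmod3$, follow service lanes.
- From a crossing, follow data lanes along a nonempty walk to $v_*$. The path arrives empty and can step to a position $t\equiv0$.
- From a position $t\equiv1$, go to the next crossing, using a service lane first if $t=25$.

So $C$ is a component, and its period is 26 because of the loop at $v_*$. It gives exactly one mode $M$. Since $M$ contains off-road states, $\kappa(M',M)=0$. Therefore $\rho^\star=\kappa(M,M')$.

*3) If $H$ is safe, then $\kappa(M,M')\ge1/10$.* After translation and extension, an $M'$-path $y$ consists of whole rounds along a walk $v_0\ldots v_n$ with $v_0=v_*$. Let $u^0,\ldots,u^n$ be an execution. By Lemma IV.7, there is a Markov chain on the ports that follows the wirings and has distribution $\mu_{u^r}/8$ in round $r$.

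Choose a random path along the same walk.

- With probability $1/10$, use service lanes to visit all positions $t\equiv0$.
- With probability $1/10$, do the same for all positions $t\equiv1$.
- With probability $8/10$, use data lanes to follow the Markov chain.

The starting states belong to $C$, thanks to the extra service lane and the reset wiring. These paths therefore extend to $M$-paths on the whole interval. Each state of $y$ is met with probability at least $1/10$.

*4) If $\kappa(M,M')\ge1/10$, then $H$ is safe.* It suffices to execute the walks $v_0\ldots v_n$ that start at $v_*$ and do not return to it. Prepend a predecessor $v_{-1}\ne v_*$ of $v_*$, and let $y$ be the road path along the resulting walk. Let $x$ be a random $M$-path that meets $y$ with probability at least $1/10$ at every time.

Call $(v_r,0)$, $(v_r,25)$ and the eight crossings of $v_r$ the *marked* states of round $r$. An $M$-path at a road position $t\equiv0$ must take a service lane, because the next road state is a second pickup. From a crossing, it takes a data lane or steps to such a position. Hence it visits at most one marked state per round. There are ten marked states, so $x$ almost surely visits exactly one in each round, and each has probability exactly $1/10$.

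Suppose $x$ visits a position $t\equiv0$ of $v_r$ in round $r<n$. Service lanes carry it into the next round, where it must visit a marked state of $v_{r+1}$. All road states visited in one round belong to the same vertex of $H$. The extra lane is excluded, since the walk does not use the loop at $v_*$. So $x$ visits $(v_{r+1},0)$.

The paths through $(v_r,0)$ already account for the whole probability $1/10$ of $(v_{r+1},0)$. Hence a path at a crossing of $v_r$ almost surely does not step along the road. It takes a data lane, which must end at a crossing of $v_{r+1}$. These paths have total probability $8/10$, so they account for all visits to the crossings of $v_{r+1}$.

Let $u_i^r$ be ten times the probability that $x$ visits crossing $i$ of $v_r$ empty in round $r$. Ten times the joint probabilities of consecutive ports form a flow along $W_{\sigma(v_{r+1})}$ from $\mu_{u^r}$ to $\mu_{u^{r+1}}$. By Lemma IV.7, $u^0=(1,\ldots,1)$ and $u^0,\ldots,u^n$ is an execution.

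Lemma IV.6 completes the proof. ∎

### E. Other thresholds and other values

**Theorem IV.9.** Let $0<\theta<1$.

1. If $\theta$ is rational, there is a safety formula $\phi_\theta$ such that, given $\mathcal T$, it is undecidable whether $\rho^\star(\mathcal T,\phi_\theta)\ge\theta$.
2. If $\theta$ is algebraic, then $\rho^\star(\mathcal T,\phi)=\theta$ for some $\mathcal T$ and some safety formula $\phi$.

*Proof.* Both parts use one construction. Fix a round length $\Lambda$, a finite set $Z$ of *tags*, and a nonempty $Z_0\subseteq Z$. Each tag $z$ has a set $K(z)\subsetneq\{0,\ldots,\Lambda-1\}$. Fix finitely many *types* $\sigma$, each with a relation $Y_\sigma$ on $Z$ in which every tag has a successor. One type is reset, and $Y_{\rm reset}=Z\times Z_0$.

Let $H$ be a strongly connected digraph with a type $\sigma(v)$ at each vertex, and with a loop at its unique reset vertex $v_*$. The system has states $(v,t,o)$, for $0\le t<\Lambda$ and $o\in Z\cup\{\mathtt{road}\}$. Such a state carries the observations $\sigma(v)$, $t$ and $o$. A transition increments $t$, or passes from $t=\Lambda-1$ to $t=0$ along an edge of $H$, and chooses $o$ freely. An additional initial state carries $\mathtt{road}$ and leads to the states $(v_*,0,o)$.

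A round *has tag $z$* if $o=\mathtt{road}$ on $K(z)$ and $o=z$ elsewhere. Let $\psi$ say that every round has a tag, that the first tag is in $Z_0$, and that consecutive tags are related by $Y_\sigma$, where $\sigma$ is the type of the later round. These conditions concern at most $2\Lambda$ consecutive steps. So $\psi$ is a safety formula in $\mathsf G$ and $\mathsf X$, and it does not depend on $H$. Put $\phi=\mathsf G\,\mathtt{road}\vee\psi$.

In place of $\mathcal P$, use the graph with an initial node, road nodes $(v,t)$ and tagged nodes $(v,t,z)$, all accepting. Every reachable tagged node is reached from some $(v_*,0,z)$ with $z\in Z_0$, and it leads to all of these. So there is one tagged mode $M$ and one road mode $M'$, both of period $\Lambda$. As before, $\rho^\star=\kappa(M,M')$.

In a given round, a path with tag $z$ meets a road path exactly on $K(z)$ if both are at the same vertex of $H$. Otherwise they do not meet in that round.

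*Part 1.* Write $\theta=a/b$ with positive integers satisfying $a+7\le b$. Let $\Lambda=8b$, and divide a round into eight groups of $b$ positions. A tag consists of a port $(i,s)$ and a set $K$ with $a+7$ positions in group $i$ and $a-1$ in each other group. The types are the instructions. The relation $Y_\sigma$ holds when the ports are connected in $W_\sigma$, and $Z_0$ consists of the tags with an $\mathsf E$-port.

Let $H$ be a program, and let $y$ follow a walk from $v_*$. If the walk is executable, draw the ports from the Markov chain used in Thm. IV.8, and draw $K$ uniformly given the port. Each position is met with probability $(a-1+8\cdot\frac18)/b=\theta$.

Conversely, suppose each position is met with probability at least $\theta$. Since $|K|=8a=\Lambda\theta$, the random path almost surely follows the same walk, and all these probabilities equal $\theta$. If the port has index $i$ with probability $\pi_i$, counting meetings in group $i$ gives $a-1+8\pi_i=a$. Hence $\pi_i=1/8$. By Lemma IV.7, the numbers $u_i^r=8\Pr[\text{port }(i,\mathsf E)\text{ in round }r]$ form an execution.

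So $\rho^\star\ge\theta$ if and only if $H$ is safe.

*Part 2.* Every real number field is generated by a Pisot number, that is, an algebraic integer $\lambda>1$ whose other conjugates have modulus less than 1 [17]. Choose such a $\lambda$ for $\mathbb Q(\theta)$. Choose $\Lambda$ so that both $\Lambda\theta$ and $\Lambda(1-\theta)$ are at least $\lambda+1$.

Let $\mathcal E$ be the smallest set that contains $0$ and is closed under
$$e\mapsto\lambda(\Lambda\theta+e-j),\qquad j\in\{\lfloor\Lambda\theta+e\rfloor,\lceil\Lambda\theta+e\rceil\}.\tag{7}$$
Then $|e|<\lambda$ and $0<j<\Lambda$ throughout.

The set $\mathcal E$ is finite, by the standard argument for Pisot expansions [18]. Indeed, if $D$ is a positive integer with $D\theta$ an algebraic integer, then $D\mathcal E$ consists of algebraic integers of $\mathbb Q(\theta)$. Under every other embedding of this field, (7) is a contraction plus a bounded term. So all conjugates are bounded, and only finitely many algebraic integers of the field obey such a bound.

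A tag is a pair $(e,K)$ with $e\in\mathcal E$ and $|K|=j$ as in (7). The set $Z_0$ consists of the tags with $e=0$. Besides reset there is one type, which updates $e$ by (7). Let $H$ be the complete digraph, with loops, on $v_*$ and one vertex $v$ of this type.

For the lower bound, follow any given walk from $v_*$. In each round, choose $j$ at random with mean $\Lambda\theta+e$, and choose $K$ uniformly of size $j$. Then $e$ has mean zero in every round, so each position is met with probability $\theta$.

For the upper bound, let $y$ follow $v_*v^n$, and give each position of round $r$ the weight $\lambda^{-r}$, $0\le r\le n$. Consider an $M$-path with values $e_r$ that meets $y$ exactly $j_r$ times in round $r$. Call a round *good* if both paths are at the same vertex, and *bad* otherwise. On a maximal run $r_1,\ldots,r_2$ of good rounds, (7) telescopes to
$$\sum_{r=r_1}^{r_2}\lambda^{-r}(j_r-\Lambda\theta)\le\lambda^{-r_1}e_{r_1}+\lambda^{-r_2}.$$

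The first term on the right vanishes if $r_1=0$. Otherwise it is at most $\lambda^{-(r_1-1)}$, and we charge it to the bad round $r_1-1$. If $r_2<n$, we charge the second term to the bad round $r_2+1$. A bad round $r$ is charged at most $(1+\lambda)\lambda^{-r}$, while its own contribution is $-\Lambda\theta\lambda^{-r}$. Hence
$$\sum_{r=0}^n\lambda^{-r}(j_r-\Lambda\theta)\le\lambda^{-n}.$$
Normalizing the weights in (2) gives $c_M(y)\le\theta+\lambda^{-n}/\Lambda$. Letting $n\to\infty$ gives $\rho^\star=\theta$. ∎

### F. Discussions

The on-line part of Alg. 1 is inexpensive. Dynamic programming computes the $\beta_i$ and solves (5) in $O(N|\Delta_{\mathcal P}|)$ operations per step, where $\Delta_{\mathcal P}$ is the set of product transitions. If there is only one mode, then $\rho^\star=1$ and Alg. 1 secures $1-8d/N$. In general, Thm. IV.4 yields a mode whose share is within any prescribed $\varepsilon$ of the optimum, although we give no efficient method for finding it.

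By Thm. IV.4, the inequality $\rho^\star<\theta$ is semidecidable for rational $\theta$. The threshold problems in Thms. IV.8 and IV.9 are therefore complete for the class of complements of recursively enumerable sets.

## V. Case Study

We illustrate the results with $\phi_0$ on a six-state system. It has road states $r_0,r_1,r_2$ and off-road states $b_0,b_1,b_2$, and it starts at $r_0$. Each state with index $i$ leads to both states with index $i+1\bmod3$. The state $r_0$ carries $\mathtt{pickup}$, while $b_1$ and $b_2$ carry $\mathtt{dropoff}$.

There is one road mode and one alternating mode. The latter contains the periodic paths
$$(b_0r_1r_2)^\omega,\qquad(r_0b_1r_2)^\omega,\qquad(r_0r_1b_2)^\omega.$$
A uniform choice among them meets the road with probability $2/3$ at every time.

Conversely, suppose consecutive visits of an alternating path to $r_0$ are $j$ laps apart. Between them it visits $b_0$ exactly $j-1$ times and makes one drop-off. So $n$ laps contain at least $n-1$ off-road steps, and uniform weights in (2) give $\rho^\star=2/3$. By Thm. IV.5, no two-state automaton can produce this value.

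Alg. 1 selects the alternating mode, and its share tends to $2/3$. The energy function of [1] is zero on both modes, so it does not distinguish them. Suppose all rewards are visible and initially equal 1 on the road and 0 elsewhere. With the three-state automaton and any horizon $N\ge4$, the controller of [1] then enters the road mode. If the rewards later move off the road for good, it collects nothing more. On this instance it secures no positive share for any $N\ge4$, even if it is given exact preview.

## VI. Conclusion and Final Remarks

The long-run share of reward that a correct deterministic controller with finite preview can secure was identified with a covering number of the product automaton. A receding horizon controller with exact preview approaches this share. The share can always be approximated. Its exact comparison with a rational threshold is decidable for two-state automata, and undecidable for one fixed three-state automaton.

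Several questions remain open. Randomized controllers may choose their mode by lot and are not covered by the upper bound. We also do not know whether $\rho^\star$ can be transcendental, or whether the threshold $1/2$ is decidable for $\phi_0$.
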